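# When Diversification Is Free: A Sharp Threshold in Random Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mixed strategy on $n$ actions is $\epsilon$-diversified if no action has probability above $1/(\epsilon n)$. Balcan, Blum and Chen showed that this restriction costs a player $O(\sqrt{\log n/n})$ in a random $n\times n$ zero-sum game. We determine how far their bound can be improved when the entries are i.i.d. from any fixed nonconstant distribution on $[0,1]$. There is a sharp threshold at $\epsilon=1/\sqrt{4\pi\ln n}$, the same for every such distribution: with probability tending to one, the cost is exactly zero below it and positive above it. We find the limiting probability throughout the critical window. We also find the cost, with its leading constant, for every fixed $\epsilon$ and for every vanishing $\epsilon$ above the window. The main step is a limit law for individual equilibrium weights that stays accurate far into the tail and needs no symmetry or smoothness of the entries.

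**KEYWORDS:** Game theory; diversified strategies; random games; sharp thresholds; universality

## 1 INTRODUCTION

Insurance is easiest to recommend when it costs nothing. Suppose a fund adopts a position limit so that no single fraudulent investment can ruin it. If the fund's minimax portfolio already obeys the limit, then the protection is free. In a typical game, how strict can the limit be before the fund starts to pay, and how quickly does the price then rise?

We study these questions in the model of Balcan, Blum and Chen [1]. The row player's loss matrix $M$ is $n\times n$, with i.i.d. entries from a fixed distribution $D$ on $[0,1]$ of mean $\mu$ and variance $\sigma^2>0$. Let $v$ be the value of the game, and let $v_\epsilon$ be the value when the row player must be $\epsilon$-diversified. Theorem 2.6 of [1] gives $v_\epsilon-v=O(\sqrt{\log n/n})$ with high probability. Its proof uses only uniform strategies, so it cannot detect how the gap depends on $\epsilon$.

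Let $\Phi$ be the standard normal distribution function, let $\bar\Phi=1-\Phi$, and put $\tau=1/(\epsilon\sqrt{2\pi})$. Our main result (Theorem 4.1) is that, uniformly in $\epsilon\in[1/n,1]$,
$$\Pr[v_\epsilon=v]=\Phi(\tau)^n+o(1).$$
So a player can limit every action to about $\sqrt{4\pi\ln n}$ times its uniform share at no cost, and this constant is best possible. Above the threshold we prove matching upper and lower bounds (Theorem 4.2):

| Level of diversification | $v_\epsilon-v$, up to a factor tending to 1 in probability |
|---|---|
| $\epsilon\to0$ and $n\bar\Phi(\tau)\to\infty$ | $2\sqrt2\,\pi^2\epsilon^3e^{-1/(4\pi\epsilon^2)}\cdot\sigma/\sqrt n$ |
| fixed $\epsilon\in(0,1)$ | $c(\epsilon)\cdot\sigma/\sqrt n$ |
| $\epsilon=1$ | $\sqrt{2\ln n}\cdot\sigma/\sqrt n$ |

The constant $c(\epsilon)>0$ comes from three scalar equations and does not depend on $D$. Thus the bound of [1] is tight at $\epsilon=1$ and at no smaller fixed $\epsilon$. We do not resolve the transition $\epsilon\to1$ between the last two rows.

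The threshold is decided by the single heaviest action, so an average description of the optimal strategy is not enough. The usual way to control one coordinate is to delete it and use strong convexity to bound the effect, but a matrix game has no strong convexity. Instead we delete a small random block of rows. We show that the opponent's gain from adapting to these rows depends, to high accuracy, only on the Euclidean norm of their weights. Its gradient is therefore nearly parallel to the weight vector, and this determines each weight in the block. Diversification is also a tool in the proof: we cap both players at $(\ln n)/n$ and then show that this cap is never reached.

### 1.1 Related Work

Early results on random zero-sum games are due to Cover [6] and Jonasson [10]. Berg and Engel [2] used the replica method to predict that the weights follow a truncated normal law. Cosson and Massoulié [5] used Gordon's inequality to show that the value of a Gaussian game has order $1/n$.

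The closest work is that of Zhou [17]. For symmetric entries of finite variance, it gives normal limits for the value and support size. It also shows that the empirical law of the rescaled weights converges in quadratic Wasserstein distance to that of $\sqrt{2\pi}\,g_+$, where $g$ is standard normal. That convergence bounds the largest probability only by $o(n^{-1/2})$, whereas the threshold lies at scale $\sqrt{\log n}/n$. We know of no earlier determination of the largest weight or of $v_\epsilon-v$.

Universality of min-max values over coordinatewise bounded sets follows from Lindeberg's method [3, 9, 14], and our Lemma 2.3 applies that known technique. General universality theorems for optimization problems [9, 12] take delocalization as a hypothesis to be checked separately. Our block argument draws on the cavity method and its Onsager reaction term [11], and on the deletion of several rows or columns to delocalize eigenvectors and normal vectors [13, 15]. The high-frequency Fourier estimate follows Halász [8]. The use of well-spread weights to handle lattice-valued entries also appears in [17].

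## 2 RANDOM ZERO-SUM GAMES

We first rescale the game. Let $A_{ij}=(M_{ij}-\mu)/\sigma$, so that $|A_{ij}|\le\beta:=1/\sigma$, and let $W=A/\sqrt n$. We write strategies $P,Q$ as $X=nP$ and $Y=nQ$. The row player minimizes
$$H(X,Y)=\tfrac1nX^TWY=\sqrt n\,(P^TMQ-\mu)/\sigma,$$
and $\epsilon$-diversification becomes the *cap* $X_i\le1/\epsilon$.

On $\mathbb R^n$ we use $\langle X,Y\rangle=\frac1n\sum_iX_iY_i$ and $\|X\|^2=\langle X,X\rangle$. The same symbols denote the $L^2$ inner product and norm for functions of a standard normal $g$. Unnormalized products and norms are written $t\cdot t'$, $|t|$ and $|t|_1$. Put $[x]_0^K=\min(x_+,K)$, $\varphi=\Phi'$ and $L=\ln n$. The notation $\tilde O$ hides powers of $L$, and "w.o.p." means with probability $1-n^{-\omega(1)}$. We always take $n$ large.

We use the inequalities of Hoeffding (with and without replacement), McDiarmid and Dvoretzky–Kiefer–Wolfowitz (DKW), the standard fact that $W$ has operator norm $O(1)$ w.o.p., and the following three results.

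* **Gordon [7].** If the matrix $G$, vectors $g,h$ and scalar $g_0$ have independent standard normal entries, then over any two nonempty compact sets,
$$\mathbf E\min_X\max_Y\,(X^TGY+g_0|X||Y|)\ge\mathbf E\min_X\max_Y\,(|X|\,h\cdot Y-|Y|\,g\cdot X).$$
* **Talagrand [16].** A convex 1-Lipschitz function of independent variables in $[-\beta,\beta]$ differs from its mean by more than $x$ with probability at most $Ce^{-x^2/(C\beta^2)}$, for an absolute constant $C$.
* **Cramér (see [4]).** If $S$ has variance one and is a sum of independent centered terms bounded by $\rho\le1$, then $\Pr[S>x]=(1+O((1+x_+)^3\rho))\bar\Phi(x)$ for all $x\le\rho^{-1/3}$.

### 2.1 Limiting Profiles

We begin with the shapes that equilibrium strategies will turn out to have.

**Definition 2.1.** A *profile* for caps $K_1,K_2\in(1,\infty]$ is a pair of functions $f_k(x)=[\alpha_k(x-s_k)]_0^{K_k}$, with $\alpha_k>0$ and $\mathbf Ef_k(g)=1$, such that $p_k=\|f_k\|$ and $b_k=\langle g,f_k\rangle$ satisfy
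$$\alpha_1b_2=\alpha_2b_1=p_1p_2.$$
Its *value* is $c=p_1b_2-p_2b_1$. We write $\kappa=p_2/\alpha_1=b_2/p_1$.

Swapping $f_1$ and $f_2$ gives a profile of value $-c$. Without caps, $f_1=f_2=f_*:=\sqrt{2\pi}\,x_+$ is a profile with $p_*=\sqrt\pi$, $b_*=\sqrt{\pi/2}$ and value $0$.

Let $d(x,y)=\big\|x/\|x\|-y/\|y\|\big\|$. Then
$$\|x\|\|y\|-\langle x,y\rangle=\tfrac12\|x\|\|y\|\,d(x,y)^2,\qquad d(x,y)\ge\left|\frac{\langle x,1\rangle}{\|x\|}-\frac{\langle y,1\rangle}{\|y\|}\right|.\tag{1}$$
If $x$ has mean one, then
$$b_2\|x\|-p_2\langle g,x\rangle=\kappa\big(p_1\|x\|-\langle f_1(g),x\rangle\big)+\Big[\kappa\langle f_1(g)-\alpha_1(g-s_1),x\rangle-p_2s_1\Big].\tag{2}$$
Over $0\le x\le K_1$, the square bracket is minimized pointwise by $x=f_1(g)$, where it equals $c$.

Put $\mathcal A(x,y)=\|x\|\langle g,y\rangle-\|y\|\langle g,x\rangle$. By (1), (2) and swapping, all mean-one functions $0\le x\le K_1$ and $0\le y\le K_2$ in $L^2$ satisfy
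$$\mathcal A(x,f_2)\ge c+\tfrac12b_2\|x\|\,d(x,f_1)^2,\qquad\mathcal A(f_1,y)\le c-\tfrac12b_1\|y\|\,d(y,f_2)^2.\tag{3}$$

**Lemma 2.2.** *For each $K=1/\epsilon\in(1,\infty)$ there is a profile for the caps $(K,\infty)$, and its value $c(\epsilon)$ is positive. As $K\to\infty$, the quantities $|\alpha_k-\sqrt{2\pi}|$, $|s_k|$ and $|p_k-\sqrt\pi|$ are at most $e^{-\Omega(K^2)}$.*

*Proof.* Let $U_1=[g-s_1]_0^\ell$ and $U_2=(g-s_2)_+$. We solve
$$\mathbf EU_1=\epsilon\ell,\qquad q:=\Phi(s_1+\ell)-\Phi(s_1)=\bar\Phi(s_2),\qquad\|U_1\|\|U_2\|=q.\tag{4}$$
Since $\mathbf EU_1=\int_{s_1}^{s_1+\ell}\bar\Phi$, the first two equations determine $s_1$ and $s_2$ continuously in $\ell>0$. Also, $[s_1,s_1+\ell]$ contains $\bar\Phi^{-1}(\epsilon)$.

As $\ell\to0$, we have $q=\Theta(\ell)$, $\|U_1\|\le\ell$ and $\|U_2\|\to0$. As $\ell\to\infty$, we have $\|U_1\|\ge\epsilon\ell$ and $s_1\to-\infty$, so $q$ and $\|U_2\|$ stay away from zero. Hence the third equation holds for some $\ell$.

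Set $\alpha_k=1/\mathbf EU_k$ and $f_k=\alpha_kU_k$. Integration by parts gives $b_k=\alpha_kq$, so this is a profile. From $p_2^2=\alpha_2(b_2-s_2)$ we get
$$c(\epsilon)=p_1s_2=s_2\|U_1\|/\mathbf EU_1.$$

Next let $\tilde f=\min(f_*,K-1)+\mathbf E(f_*-K+1)_+$ and $\rho=\|\tilde f-f_*\|$. The function $\tilde f$ has mean one and lies in $[0,K]$. Applying (3) to both $(f_1,f_2)$ and $(f_*,f_*)$ gives
$$\tfrac12b_*p_1d(f_1,f_*)^2\le\mathcal A(f_1,f_*)\le c(\epsilon)\le\mathcal A(\tilde f,f_2)\le\mathcal A(f_*,f_2)+2\rho p_2\le p_2\big(2\rho-\tfrac12b_*d(f_2,f_*)^2\big).$$
Since $f_1$ is bounded and $f_*$ is not, $c(\epsilon)>0$.

For large $K$ we have $\rho=e^{-\Omega(K^2)}$. The chain gives $d(f_2,f_*)=O(\sqrt\rho)$, and (1) then gives $p_2=\sqrt\pi+O(\sqrt\rho)$. The same two bounds now follow for $f_1$, so $\|f_k-f_*\|=O(\sqrt\rho)$. By monotonicity, $f_k$ can equal neither $0$ nor its cap anywhere on $[1,2]$, so it is affine there. The $L^2$ distance between two affine functions on $[1,2]$ controls the difference of their coefficients, which completes the proof. □

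If (4) has several solutions, we fix any one. Theorem 4.2 will show that $c(\epsilon)$ does not depend on this choice.

### 2.2 The Boxed Game

From here to the end of Section 3, fix a profile. It may depend on $n$, provided that $\alpha_k$, $1/\alpha_k$, $|s_k|$ and $1/(K_k-1)$ stay bounded. All estimates are uniform given this bound and $D$.

Let $\bar K_k=\min(K_k,L)$. The *boxed game* has payoff $H$ and strategy sets
$$\mathcal S_k=\{X\in[0,\bar K_k]^n:\langle X,\mathbf 1\rangle=1\},\qquad k=1,2.$$

**Lemma 2.3.** *Let $\eta=n^{-1/7}$. The following hold w.o.p.*

*(a) The value of the boxed game is within $\eta$ of $c$.*

*(b) Every $X\in\mathcal S_1$ with $\max_{\mathcal S_2}H(X,\cdot)\le c+3\eta$ has $\big|\|X\|-p_1\big|\le n^{-1/15}$.*

*(c) Every $Y\in\mathcal S_2$ with $\min_{\mathcal S_1}H(\cdot,Y)\ge c-3\eta$ has $\big|\|Y\|-p_2\big|\le n^{-1/15}$.*

*Proof.* Fix a nonempty compact $\mathcal X\subseteq\mathcal S_1$ and let $V=\min_{\mathcal X}\max_{\mathcal S_2}H$. The coefficient of each $A_{ij}$ in $H$ is at most $L^2n^{-3/2}$. By McDiarmid's inequality, $V=\mathbf EV+\tilde O(n^{-1/2})$ w.o.p.

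To estimate $\mathbf EV$, replace both sets by $n^{-2}$-nets in the maximum norm, each of size $e^{O(nL)}$. Then replace the min-max by
$$-T^{-1}\ln\sum_X\Big(\sum_Ye^{TH(X,Y)}\Big)^{-1},\qquad T=n^{7/6}.$$
For either $A$ or a Gaussian matrix, these steps change the expectation by $\tilde O(n^{-1/6})$. The third derivative of the new function in any one entry is $O(T^2L^6n^{-9/2})$. Since the first two moments agree, replacing the $n^2$ entries by Gaussians one at a time also costs $\tilde O(n^{-1/6})$. Gordon's inequality, whose $g_0$ term costs $O(L^2/\sqrt n)$, now gives
$$\mathbf EV\ge\mathbf E\min_{X\in\mathcal X}\max_{Y\in\mathcal S_2}\big(\|X\|\langle h,Y\rangle-\|Y\|\langle g,X\rangle\big)-\tilde O(n^{-1/6}),$$
where $g$ and $h$ are standard normal vectors.

W.o.p. all their coordinates are at most $L^{2/3}$ in absolute value, and the empirical moments used below are within $\tilde O(n^{-1/2})$ of their means. The exceptional event contributes $n^{-\omega(1)}$ to the expectation, by Cauchy–Schwarz.

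Mixing $f_2(h)$ with $0$ or $\bar K_2\mathbf 1$ yields a point $Y\in\mathcal S_2$ within $\tilde O(n^{-1/2})$ of it. So the inner maximum is at least $b_2\|X\|-p_2\langle g,X\rangle-\tilde O(n^{-1/2})$. Relations (1) and (2) also hold for vectors, and they bound this from below by
$$c+\frac{\kappa(\|X\|-p_1)^2}{2p_1L}-\tilde O(n^{-1/2}).$$

Taking $\mathcal X=\mathcal S_1$ gives the lower bound in (a). Taking $\mathcal X=\{X\in\mathcal S_1:|\|X\|-p_1|\ge n^{-1/15}\}$ gives (b), because $n^{-2/15}/L\gg\eta$. The same argument for $-W^T$ and the swapped profile gives the rest. □

## 3 THE WEIGHT ON A SINGLE ACTION

We now pass from norms to individual coordinates. We first compare weighted sums of independent entries, and then apply the comparison to a block of rows.

### 3.1 Comparing Weighted Sums

Let $m=\lfloor n^{1/70}\rfloor$, let $a_1,\dots,a_m$ be independent copies of $A_{11}$, and write $S_t=\sum_it_ia_i$. We consider weights in
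$$\mathcal T=\{t\in[-2L,2L]^m:m/2\le|t|^2\le2p_1^2m\}.$$
Let $c_0=\frac14\Pr[|a_1-a_2|\ge1]$, which is positive because $\mathbf E(a_1-a_2)^2=2$. We measure how close the weights are to a lattice by
$$\Gamma_t(\xi)=\sum_i(1-\cos t_i\xi),\qquad J(t)=\int_{1/L}^\infty e^{-c_0\Gamma_t(\xi)}\,\frac{d\xi}{\xi^2}\le L.$$
The next lemma says that, up to a negligible error, slightly shortening $t$ lowers the expectation of every convex Lipschitz function of $S_t$. The direction of $t$ may change as well.

**Lemma 3.1.** *There is a constant $C$ such that the following holds. Suppose $t,t'\in\mathcal T$ and $\Delta=|t|^2-|t'|^2$ satisfies*
$$L^C\left(\frac{|t-t'|_1}{\sqrt m}+\sqrt m\,\big(J(t)+J(t')\big)+\frac1m\right)\le\Delta\le m^{3/4}.\tag{5}$$
*Then $\mathbf EF(S_{t'})\le\mathbf EF(S_t)+2n^{-3}$ for every convex 1-Lipschitz $F:\mathbb R\to\mathbb R$.*

*Proof.* On a bounded interval, $F$ is an affine function plus a positive mixture of the functions $(x-u)_+$, of total mass at most $2$. Both sums are centered, so it suffices to prove
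$$\mathbf E(S_{t'}-u)_+\le\mathbf E(S_t-u)_++n^{-3}\quad\text{for all }u.$$
Replacing $(t,t',u)$ by $(-t,-t',-u)$ preserves both (5) and the difference of the two expectations, so we may assume $u\ge0$. If $u>L\sqrt m$, Hoeffding's inequality makes the left side $n^{-\omega(1)}$. So assume $0\le u\le L\sqrt m$.

Write $r=|t|$ and $r'=|t'|$. For normal variables the difference is
$$\mathbf E(rg-u)_+-\mathbf E(r'g-u)_+=\int_{r'}^r\varphi(u/x)\,dx=\Omega\big(\Delta m^{-1/2}e^{-u^2/2r^2}\big),\tag{6}$$
since $u^2/r'^2-u^2/r^2=O(L^2\Delta/m)=o(1)$. We show that the non-normal correction is smaller.

Let $\theta=(u+r)/r^2$ and $\zeta=\theta+\mathrm i\xi$, and put $\mathcal E_t(\zeta)=\mathbf Ee^{\zeta S_t}-e^{|t|^2\zeta^2/2}$. We have
$$x_+=\frac1{2\pi}\int_{\mathbb R}e^{\zeta x}\zeta^{-2}d\xi,\qquad e^{r^2\theta^2/2-\theta u}=\sqrt e\,e^{-u^2/2r^2}.$$
So the correction to (6) is at most $e^{-u^2/2r^2}I$ in absolute value, where
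$$I=e^{-r^2\theta^2/2}\int_{\mathbb R}|\mathcal E_t(\zeta)-\mathcal E_{t'}(\zeta)|\,|\zeta|^{-2}d\xi.$$
It remains to prove $I=o(\Delta/\sqrt m)$.

*Low frequencies.* Suppose $|\xi|\le\xi_0:=L/\sqrt m$, so that $|\zeta|=O(L/\sqrt m)$. Near zero, the analytic function $\ln\mathbf Ee^{za_1}-z^2/2$ is $O(|z|^3)$ and has derivative $O(|z|^2)$. Hence $\mathcal E_t=e^{r^2\zeta^2/2}(e^{R_t}-1)$, and similarly for $t'$, with
$$|R_t|,|R_{t'}|=\tilde O(m^{-1/2}),\qquad|R_t-R_{t'}|=\tilde O(m^{-3/2}|t-t'|_1).$$
Also $|e^{-\Delta\zeta^2/2}-1|=\tilde O(\Delta/m)$ and $\Delta\le4L|t-t'|_1$. Therefore
$$|\mathcal E_t-\mathcal E_{t'}|\le e^{r^2\theta^2/2}\,\tilde O(m^{-3/2}|t-t'|_1).$$
Since $\int|\zeta|^{-2}d\xi=\pi/\theta\le\pi r$, this range contributes $\tilde O(|t-t'|_1/m)$ to $I$.

*High frequencies.* For $|\xi|>\xi_0$, the two normal terms contribute $n^{-\omega(1)}$. For the other two, let $z=a_1-a_2$. Tilting the law of $(a_1,a_2)$ by $e^{\theta t_i(a_1+a_2)}$ multiplies probabilities by at least $1/2$. So
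$$\left|\frac{\mathbf Ee^{\zeta t_ia_1}}{\mathbf Ee^{\theta t_ia_1}}\right|^2\le1-\tfrac12\mathbf E(1-\cos t_i\xi z).$$
Multiply over $i$, use $\mathbf Ee^{\theta S_t}\le2e^{r^2\theta^2/2}$, and apply Jensen's inequality:
$$e^{-r^2\theta^2/2}|\mathbf Ee^{\zeta S_t}|\le2e^{-\frac14\mathbf E\Gamma_t(\xi z)}\le2\,\mathbf E\big[e^{-c_0\Gamma_t(\xi z)}\,\big|\,|z|\ge1\big].$$
As $1\le|z|\le2\beta$ on this event, a change of variables bounds the contribution by $O\big(\int_{\xi_0}^\infty e^{-c_0\Gamma_t(\xi)}\xi^{-2}d\xi\big)$. On $[\xi_0,1/L]$ we have $\Gamma_t(\xi)\ge|t|^2\xi^2/3\ge L^2/6$. So this integral is $J(t)+n^{-\omega(1)}$. The same argument applies to $t'$.

Altogether, $I\le\tilde O(|t-t'|_1/m)+O(J(t)+J(t'))+n^{-\omega(1)}$. By (5), this is $o(\Delta/\sqrt m)$ for large enough $C$. □

### 3.2 Removing a Block of Rows

Let $(X,Y)$ be an equilibrium of the boxed game, chosen as any measurable function of $W$. Let $\lambda$ be the $\lceil n/\bar K_1\rceil$-th smallest coordinate of $WY$. A best response fills the cheapest rows first, so
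$$X_i=\bar K_1\ \text{ if }(WY)_i<\lambda,\qquad X_i=0\ \text{ if }(WY)_i>\lambda.\tag{7}$$
Define the *score* of row $i$ by
$$\gamma_i=s_1+\frac{X_i}{\alpha_1}+\frac{\lambda-(WY)_i}{p_2}.$$
By (7), the score determines both the weight of the row and the marginal cost of its cap:
$$X_i=[\alpha_1(\gamma_i-s_1)]_0^{\bar K_1},\qquad(\lambda-(WY)_i)_+=p_2\,(\gamma_i-s_1-\bar K_1/\alpha_1)_+.\tag{8}$$

**Theorem 3.2.** *For fixed $k$, uniformly over distinct rows $i_1,\dots,i_k$ and real $x_1,\dots,x_k$,*
$$\Pr[\gamma_{i_1}>x_1,\dots,\gamma_{i_k}>x_k]=\big(1+O(n^{-1/1500})\big)\prod_{l=1}^k\bar\Phi(x_l)\ \pm\ n^{-\omega(1)}.$$

*Proof.* Choose a uniformly random set $B$ of $m$ rows, independently of $W$. Let $\mathcal F$ be the $\sigma$-field generated by $B$ and the rows outside $B$. Write $W_B$ for the rows in $B$, and $t=X_B$ for their weights. The estimates in Steps 1–4 hold w.o.p.

*Step 1: The other rows nearly determine $Y$.* Let $H^\circ$ be the payoff with $W_B$ replaced by zero. On $\mathcal S_1\times\mathcal S_2$ we have $|H-H^\circ|\le\beta Lm/\sqrt n\le\eta$. The set
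$$\mathcal C=\{Y'\in\mathcal S_2:\min_{\mathcal S_1}H^\circ(\cdot,Y')\ge c-2\eta\}$$
is compact, convex and $\mathcal F$-measurable. By Lemma 2.3 it contains $Y$, and all its members have norm within $n^{-1/15}$ of $p_2$. The parallelogram law, applied to two members and their midpoint, bounds its diameter in $\|\cdot\|$ by $O(n^{-1/30})\le m^{-2}$.

Let $Y^0$ be the point of least norm in $\mathcal C$, or $\mathbf 1$ if $\mathcal C$ is empty. Put
$$\hat g_i=-(WY^0)_i/\|Y^0\|,\qquad i\in B.$$
Given $\mathcal F$, these variables are i.i.d. Each has variance one and is a sum of independent centered terms bounded by $\beta L/\sqrt n$. So Cramér's theorem gives
$$\Pr[\hat g_i>x\mid\mathcal F]=\big(1+\tilde O(n^{-1/2})\big)\bar\Phi(x)\qquad(x\le2L).\tag{9}$$
Our goal is to show that $\gamma_i$ is close to $\hat g_i$ for every $i\in B$.

*Step 2: An inequality for the opponent's reaction.* For $|\lambda'|\le\beta\sqrt n$ and $t'\in[-2L,2L]^m$, define
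$$\Psi(\lambda',t')=\max_{Y'\in\mathcal C}\Big[t'\cdot W_B(Y'-Y^0)-\bar K_1\sum_{i\notin B}(\lambda'-(WY')_i)_+\Big].$$
Condition on an outcome of $\mathcal F$ for which $\mathcal C$ is nonempty and has diameter at most $m^{-2}$. As a function of the entries of $A$ in the block, $\Psi(\lambda',t')$ is convex with Lipschitz constant at most $|t'|m^{-2}\le2Lm^{-3/2}$. By Talagrand's inequality, it is within $2L^2/m$ of its conditional mean except with probability $e^{-\Omega(mL^2)}$.

Both $\Psi$ and its mean are $n^{O(1)}$-Lipschitz in $(\lambda',t')$. A union bound over a net of size $e^{O(mL)}$ therefore gives
$$\sup_{\lambda',t'}\big|\Psi(\lambda',t')-\mathbf E[\Psi(\lambda',t')\mid\mathcal F]\big|=\tilde O(1/m).\tag{10}$$

The weights $t'$ enter $\Psi$ only through the $n$ independent column sums $\sum_{i\in B}t'_iA_{ij}$, and $\Psi$ is convex and 1-Lipschitz in each sum. For any deterministic pair of weight vectors satisfying (5), we can apply Lemma 3.1 one column at a time. This compares the two conditional means with total error $2n^{-2}$. Because (10) is uniform, the comparison also applies at the random point $(\lambda,t)$. Thus
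$$\Psi(\lambda,t')\le\Psi(\lambda,t)+\tilde O(1/m)\quad\text{whenever }t,t'\in\mathcal T\text{ satisfy (5).}$$

The maximum defining $\Psi(\lambda,t)$ is attained at $Y$. Indeed,
$$-\bar K_1(\lambda-(WY')_i)_+\le X_i\big((WY')_i-\lambda\big),$$
with equality at $Y'=Y$ by (7), and $Y$ maximizes $H(X,\cdot)$. Consequently,
$$\Psi(\lambda,t')-\Psi(\lambda,t)\ge(t'-t)\cdot W_B(Y-Y^0).$$
Define the *reaction* $w_i=(WY)_i+p_2\hat g_i$ for $i\in B$. Hoeffding's inequality gives $|\hat g_i|\le L^{2/3}$, and we know that $|\|Y^0\|-p_2|\le m^{-4}$. We conclude that
$$w\cdot(t'-t)\le\tilde O(1/m)\quad\text{whenever }t,t'\in\mathcal T\text{ satisfy (5).}\tag{11}$$

*Step 3: Most weights in the block follow the profile.* Let $t^0_i=f_1(\hat g_i)$, so that $t^0\in[0,\bar K_1]^m$. By (9) and DKW, the empirical distribution function of the $\hat g_i$ is within $\tilde O(m^{-1/2})$ of $\Phi$. The vector $t$ is a random sample of the coordinates of $X$. Using Lemma 2.3 and Hoeffding's inequality for this sample, we see that both $t$ and $t^0$ have sum $m+\tilde O(\sqrt m)$ and squared length $p_1^2m+\tilde O(\sqrt m)$.

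We also have $|\lambda|=\tilde O(1)$. This is because $\|WY\|=O(L)$, while at least a $1/L$ fraction of the coordinates of $WY$ are at most $\lambda$ and a constant fraction are at least $\lambda$.

Take $t'=(1-m^{-0.45})t^0$. Then $t,t'\in\mathcal T$ and $\Delta=\Theta(m^{0.55})$, so (5) holds by the trivial bound $J\le L$. By (7),
$$\sum_{i\in B}\big((WY)_i-\lambda\big)(t'_i-t_i)\ge0.$$
Subtracting this from (11) gives $(p_2\hat g+\lambda\mathbf 1)\cdot(t'-t)\le\tilde O(1/m)$.

Both $|t'-t^0|_1$ and $|\mathbf 1\cdot(t^0-t)|$ are $\tilde O(m^{0.55})$. So the vector $z=\alpha_1(\hat g-s_1\mathbf 1)$ satisfies $z\cdot(t^0-t)\le\tilde O(m^{0.55})$. Since $t^0$ is the projection of $z$ onto a box containing $t$,
$$|t-t^0|^2\le|t-z|^2-|t^0-z|^2=|t|^2-|t^0|^2+2z\cdot(t^0-t)\le m^{0.6}.\tag{12}$$

For $y\in[m^{-1/8},1/2]$, call an index $i\in B$ *$y$-typical* if $t^0_i\in[\frac54y,\frac74y]$ and $|t_i-t_i^0|\le\frac14m^{-1/8}$. Such an index has $t_i\in[y,2y]$. The first condition holds for $\Omega(ym)$ indices. By (12), the second fails for at most $16m^{0.85}=o(m^{7/8})$ indices. So for every such $y$ there are $\Omega(ym)$ typical indices.

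This improves our bound on $J$. Let $t'$ agree with $t$ in all but at most two coordinates.

* For $\xi\in[1/L,m^{1/8}]$, the typical indices for $y=\min(1/2,1/\xi)$ give $\Gamma_{t'}(\xi)=\Omega(m^{7/8}/L^2)$.
* For larger $\xi$, use $m'=\Omega(m)$ coordinates of $t'$ lying in $[1/2,1]$. By the AM–GM inequality, $e^{-c_0\Gamma_{t'}(\xi)}$ is at most the average of $e^{-c_0m'(1-\cos t'_i\xi)}$ over these coordinates. Its integral over any unit interval is therefore $O(m^{-1/2})$.

Integrating against $\xi^{-2}$, we obtain
$$J(t')=O(m^{-5/8}).\tag{13}$$

*Step 4: Every weight in the block follows the profile.* Let $\delta=m^{-1/20}$. Fix a $\frac12$-typical index $j$ and a $\frac18$-typical index $j'$. Their weights lie strictly between $0$ and $\bar K_1$, so (7) gives $(WY)_j=(WY)_{j'}=\lambda$. Writing $\chi=\lambda+p_2s_1$, we get
$$w_l=\chi+\kappa t^0_l=\chi+\kappa t_l+O(m^{-1/8}),\qquad l\in\{j,j'\}.\tag{14}$$
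In particular, $w_j=\tilde O(1)$.

For any $i\in B\setminus\{j\}$ and either sign, take
$$t'=t\pm\delta\Big(\mathbf e_i-\frac{t_i}{t_j}\mathbf e_j\Big)-L^3\delta^2\mathbf e_j,$$
where $\mathbf e_i$ is a coordinate vector. The middle term is orthogonal to $t$, so
$$\Delta=2t_jL^3\delta^2-O(L^2\delta^2)\in[m^{-1/10},1].$$
By (13), the left side of (5) is $\tilde O(m^{-1/8})$. Hence (11) applies. Using both signs and dividing by $\delta$ gives
$$w_i=(w_j/t_j)\,t_i+\tilde O(\delta)\qquad\text{for all }i\in B.$$

Taking $i=j'$ and using (14), we find $\chi(1-t_{j'}/t_j)=\tilde O(\delta)$. Since $t_{j'}/t_j\le1/2$, this means $\chi=\tilde O(\delta)$. So $w_i=\kappa t_i+\tilde O(\delta)$ throughout the block. By the definition of the score,
$$\gamma_i-\hat g_i=(\chi+\kappa t_i-w_i)/p_2=\tilde O(\delta)\qquad\text{for all }i\in B.\tag{15}$$

*Step 5: Tail probabilities.* Condition on $B\supseteq\{i_1,\dots,i_k\}$. This event is independent of $W$, so the law of the scores is unchanged. It has probability at least $n^{-k}$, so (15) still holds w.o.p. It belongs to $\mathcal F$, so (9) and conditional independence remain valid.

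If every $x_l\le L$, a shift of $\tilde O(\delta)$ changes $\bar\Phi(x_l)$ by a factor $1+\tilde O(\delta)=1+O(n^{-1/1500})$, and the theorem follows. If some $x_l>L$, both sides are $n^{-\omega(1)}$, by monotonicity and the case just proved. □

We can now discard the box.

**Corollary 3.3.** *W.o.p., $(X,Y)$ is also an equilibrium of the game with caps $K_1,K_2$, and the value of that game is within $n^{-1/7}$ of $c$.*

*Proof.* By Theorem 3.2 and a union bound, w.o.p. all scores are at most $L^{2/3}$. So (8) gives $\max_iX_i<L$. Applying the theorem to $-W^T$ and the swapped profile gives $\max_jY_j<L$.

Each strategy is therefore a local best response when the caps $\bar K_k$ are relaxed to $K_k$. A local optimum of a linear function on a convex set is global. The estimate for the value is Lemma 2.3(a). □

## 4 THE PRICE OF DIVERSIFICATION

We now return to $v_\epsilon$ and $v$. Recall that $\tau=1/(\epsilon\sqrt{2\pi})$.

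### 4.1 When Is Diversification Free?

**Theorem 4.1.** *Let $M$ be $n\times n$ with i.i.d. entries from a fixed distribution on $[0,1]$ of positive variance. Then*
$$\sup_{\epsilon\in[1/n,1]}\big|\Pr[v_\epsilon=v]-\Phi(\tau)^n\big|\to0.$$
*In particular, if $\epsilon=a/\sqrt{4\pi\ln n}$ for a fixed $a>0$, then $\Pr[v_\epsilon=v]$ tends to $1$ when $a<1$ and to $0$ when $a>1$.*

*Proof.* Use the profile $(f_*,f_*)$. Among the equilibria of the boxed game, choose one minimizing $\max_iX_i$, breaking ties lexicographically. First suppose that $n\bar\Phi(\tau)\to\Lambda\in(0,\infty)$, so that $1/\epsilon<L$.

On the event of Corollary 3.3, we have $v_\epsilon=v$ if and only if $\max_iX_i\le1/\epsilon$. In one direction, $X$ is optimal in the unrestricted game. In the other, the boxed and unrestricted values agree, so any $\epsilon$-diversified optimal strategy of the unrestricted game is also optimal in the boxed game.

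By (8), $\max_iX_i\le1/\epsilon$ exactly when $N=\#\{i:\gamma_i>\tau\}$ is zero. Theorem 3.2 shows that the $k$-th factorial moment of $N$ tends to $\Lambda^k$ for every $k$. So $N$ converges to a Poisson variable, and $\Pr[N=0]\to e^{-\Lambda}=\lim\Phi(\tau)^n$.

The cases $\Lambda=0$ and $\Lambda=\infty$ follow because $\Pr[v_\epsilon=v]$ is monotone in $\epsilon$. Every sequence $\epsilon_n$ has a subsequence of one of these three kinds, which gives uniformity. □

Equivalently, let $\epsilon^*$ be the largest $\epsilon$ with $v_\epsilon=v$, and let $x_n=\bar\Phi^{-1}(1/n)$. Then $x_n\big(1/(\epsilon^*\sqrt{2\pi})-x_n\big)$ converges to the standard Gumbel law.

### 4.2 How Much Does It Cost Otherwise?

Just above the threshold, the gap is far smaller than the error in Lemma 2.3, so we cannot find it by subtracting two estimates of the value. Instead, we add up the marginal cost of tightening the cap.

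**Theorem 4.2.** *Under the assumptions of Theorem 4.1, the following hold.*

*(a) If $\epsilon\to0$ and $n\bar\Phi(\tau)\to\infty$, then in probability*
$$\frac{\sqrt n\,(v_\epsilon-v)}{\sigma\,\epsilon^3e^{-1/(4\pi\epsilon^2)}}\to2\sqrt2\,\pi^2.$$

*(b) For fixed $\epsilon\in(0,1)$, w.o.p. $\big|\sqrt n\,(v_\epsilon-v)/\sigma-c(\epsilon)\big|\le2n^{-1/7}$, where $c(\epsilon)>0$ is given by Lemma 2.2.*

*(c) In probability, $(v_1-v)/(\sigma\sqrt{2\ln n/n})\to1$.*

*Proof.* For (b), apply Corollary 3.3 to the caps $(1/\epsilon,\infty)$ and $(\infty,\infty)$.

For (c), $\sqrt n(v_1-\mu)/\sigma$ is the maximum of the $n$ independent sums $n^{-1/2}\sum_iA_{ij}$. By Cramér's theorem, its ratio to $\sqrt{2\ln n}$ tends to $1$ in probability. Meanwhile $\sqrt n(v-\mu)\to0$ by Corollary 3.3.

For (a), the hypothesis implies $\tau\le\sqrt{2L}$. For $K\in[1/\epsilon,L]$, let $V(K)$ be the value of $H$ with caps $(K,L)$. This is the boxed game of the profile in Lemma 2.2, and these profiles satisfy the bounds of Section 2.2 uniformly. By Corollary 3.3, w.o.p.
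$$\sqrt n\,(v_\epsilon-v)/\sigma=V(1/\epsilon)-V(L).$$

Take the lexicographically first equilibrium at $K$, and let
$$Z(K)=\frac1n\sum_i(\lambda-(WY)_i)_+.$$
Any row strategy with cap $K'$ loses at least $\lambda-K'Z(K)$ against $Y$. So $V(K')\ge\lambda-K'Z(K)$, with equality at $K'=K$ by (7). Thus $V$ is convex with subgradient $-Z(K)$, and
$$V(1/\epsilon)-V(L)=\int_{1/\epsilon}^LZ(K)\,dK.$$

Let $x=K/\sqrt{2\pi}$ and $\psi_k(x)=\mathbf E(g-x)_+^k$. As $x\to\infty$, we have $\psi_k(x)\sim k!\,\varphi(x)/x^{k+1}$. Lemma 2.2 gives $p_2\to\sqrt\pi$ and $s_1+K/\alpha_1=x+o(1/x)$, uniformly over our range of $K$.

Now use (8) and integrate the tails in Theorem 3.2 for one row and for two rows. Scores are always $O(\sqrt n)$, so the additive errors stay negligible. Up to terms of size $n^{-\omega(1)}$,
$$\mathbf EZ(K)=(1+o(1))\sqrt\pi\,\psi_1(x),\qquad\mathbf EZ(K)^2\le(1+o(1))\,\pi\big(\psi_1(x)^2+\psi_2(x)/n\big).$$
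Therefore, uniformly in $K$,
$$\mathbf E\big|Z(K)-\sqrt\pi\,\psi_1(x)\big|\le o(\psi_1(x))+O\big(\sqrt{\psi_2(x)/n}\big)+n^{-\omega(1)}.$$

Since $\psi_2'=-2\psi_1$, the main term integrates over $K$ to
$$(1+o(1))\frac{\pi}{\sqrt2}\,\psi_2(\tau)=(1+o(1))\,2\sqrt2\,\pi^2\epsilon^3e^{-1/(4\pi\epsilon^2)}.$$
This has order $\bar\Phi(\tau)/\tau^2$, which is $\Omega(1/(nL))$. The square-root error integrates to $O\big(\tau^{-2}\sqrt{\bar\Phi(\tau)/n}\big)$. Its ratio to the main term is $O\big((n\bar\Phi(\tau))^{-1/2}\big)\to0$. Markov's inequality completes the proof. □

## 5 CONCLUSION

In a large square game with i.i.d. bounded, nonconstant losses, diversification is free up to $\epsilon\approx1/\sqrt{4\pi\ln n}$ and no further. Above the critical window, in the regimes of Theorem 4.2, its leading-order price depends on the loss distribution only through the variance. These results are asymptotic, and we have not tried to optimize the error exponents. The law of the gap inside the critical window and the transition as $\epsilon\to1$ remain open.
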